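# A Short Proof of Causal Effect Identification in Cluster DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster DAG (C-DAG) records causal relations between groups of variables and says nothing about the relations inside a group. The main theorem of Anand, Ribeiro, Tian, and Bareinboim (2023) is that the ID algorithm, run on a C-DAG, is sound and complete for all the causal diagrams that the C-DAG represents. Their proof tracks paths, ancestors, c-components, and hedges between the two levels, and then invokes the identification theory of ordinary diagrams. We give a short proof that needs neither step. Multiplying the mechanisms within each cluster gives a model for the C-DAG. In the other direction, any counterexample on the C-DAG can be placed on one variable per cluster. When the algorithm fails, two linear equations modulo 2 give such a counterexample, with a strictly positive observational distribution. The proof uses only elementary probability and includes the classical theorem for ordinary diagrams. We also give brief derivations of the accompanying results on d-separation, do-calculus, and counterfactuals.

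## 1 Introduction

To compute an effect $P(\mathbf y\mid do(\mathbf x))$ from observational data, one needs causal assumptions, usually drawn as a diagram. When there are many variables, an analyst may only be able to draw arrows between groups of them. Anand et al. (2023, Theorem 6) show that the ID algorithm can be run directly on this coarser graph. A formula that it returns is correct for every compatible diagram, and if it fails, the effect is non-identifiable in some compatible diagram.

Their soundness proof uses a cluster factorization, derived from four families of conditional independences, and preservation results for adjacencies, paths, directed paths, ancestors, and c-components. Their completeness proof extracts a hedge from the failed run, expands the C-DAG into a dense diagram, and prunes that diagram to a new hedge. It ends by citing the theorem that hedges prevent identification.

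We transfer models between the levels, so no graphical structure has to be tracked. The contributions are as follows.

1. We reduce the theorem to a statement about a single graph by two observations of a few lines each (*Lemmas 1 and 2*). These replace all the cluster-specific arguments just listed.
2. We prove that statement in full (*Lemmas 3 and 4*), which gives the main result (*Theorem 3*) without citing any identification theorem. The counterexample is read directly from the point at which the algorithm stops. It needs no hedge criterion, no induction on the graph, and no later repair for positivity.
3. We briefly recover the other theorems of Anand et al. (*Theorems 1 and 2, Corollaries 1 and 2*). The main proof does not use them.

The whole proof of the main theorem is in Appendix A.1.

### Related work

Treating a cluster as a vector-valued variable is an existing idea. Anand et al. do so in their counterfactual theorem, though not in their identification proof. Xia and Bareinboim (2024) relate identification across abstractions to ordinary identification in the C-DAG. Nykänen et al. (2026) also describe the vector-valued model, observe that identifiability passes from the clustered graph to the original one, and study the converse through hedges. Lemma 1 is the same idea written for conditional distributions. Compatible diagrams built on designated members of each cluster appear in work on cyclic cluster graphs (Ferreira and Assaad 2025; Yvernes et al. 2025). Lemma 2 uses the simplest diagram of that kind. Contracting a walk to a walk over groups, as in Theorem 1, is used by Wahl, Ninad, and Runge (2024).

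For ordinary diagrams, the algorithm and the identities in Lemma 3 are due to Tian and Pearl (2002) and Tian (2002). Completeness is due to Shpitser and Pearl (2006) and Huang and Valtorta (2006). The idea of comparing two parity models on nested confounded sets is Shpitser and Pearl's, and Lemma 4 builds on it. Such arguments have needed care: Shpitser (2023) corrects the original hedge criterion, and Kivva et al. (2022) show that positivity cannot be ignored in related constructions. A recent preprint (arXiv:2612.11242) extends non-identifiability examples by combining them with binary replicas of the graph, a device similar in spirit to our second bit. What Lemma 4 offers is one short construction that handles positivity and arbitrary outcome sets together.

## 2 Preliminaries

**Notation.** An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. We write $G[\mathbf T]$ for the subgraph induced on $\mathbf T$, and $An(\mathbf S)_G$ for the ancestors of $\mathbf S$, including $\mathbf S$ itself. The *c-components* of a graph are the connected components formed by its bidirected edges. The graph $G_{\overline{\mathbf X}\underline{\mathbf Z}}$ omits the edges with an arrowhead in $\mathbf X$ or a tail in $\mathbf Z$. Observed variables are discrete, as in the formulas of Anand et al.

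**Models.** A *model* for an ADMG $G$ over $\mathbf V$ consists of:

- mutually independent latent variables $\mathbf U$;
- subsets $\mathbf U_V\subseteq\mathbf U$ such that, for $V\ne W$, the sets $\mathbf U_V$ and $\mathbf U_W$ meet exactly when $V\leftrightarrow W$;
- a conditional distribution, or *kernel*, $k_V(v\mid pa_V,\mathbf u_V)$ for each $V$, where $pa_V$ denotes the values of its parents.

A kernel may ignore some of its arguments. The distributions of the model are given by the truncated factorization

$$P(\mathbf v\setminus\mathbf x\mid do(\mathbf x))=\mathbb E_{\mathbf U}\prod_{V\notin\mathbf X}k_V. \tag{1}$$

The case $\mathbf X=\emptyset$ is the observational distribution. A *structural causal model* (SCM) is a model whose kernels take only the values 0 and 1, so that each $V$ is a function of $pa_V$ and $\mathbf u_V$.

**Identifiability.** Let $\mathbf X$ and $\mathbf Y$ be disjoint. The effect $P(\mathbf y\mid do(\mathbf x))$ is *identifiable* in $G$ if any two SCMs for $G$ with the same strictly positive $P(\mathbf v)$ agree on it (Pearl 2000). This is the usual nonparametric notion, in which state spaces are not prescribed.

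## 3 C-DAGs: Definition and Properties

**Definition 1 (C-DAG; Anand et al. 2023).** Let $\mathbf C$ be a partition of $\mathbf V$ into clusters, and let $H$ be an ADMG over $\mathbf C$. An ADMG $G$ over $\mathbf V$ is *compatible* with the *C-DAG* $H$ if, for all distinct clusters $C,C'$:

1. $C\to C'$ is in $H$ exactly when $G$ has a directed edge from $C$ to $C'$;
2. $C\leftrightarrow C'$ is in $H$ exactly when $G$ has a bidirected edge between $C$ and $C'$.

We identify a set of clusters with its union. Since $H$ is an ADMG, it has models of its own. The first lemma produces one from any model of a compatible diagram.

**Lemma 1 (Merging).** *Let $G$ be compatible with $H$. Given a model for $G$, put*

$$k_C=\prod_{V\in C}k_V,\qquad \mathbf U_C=\bigcup_{V\in C}\mathbf U_V .$$

*This is a model for $H$, and it has the same distribution (1) for every set of clusters $\mathbf X$.*

For the other direction, choose one representative in each cluster. Let $G^\circ$ be the diagram over $\mathbf V$ that has a copy of $H$ on the representatives and leaves every other variable isolated. It is compatible with $H$, whatever the cluster sizes.

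**Lemma 2 (Representatives).** *If an effect is not identifiable in $H$, read as an ordinary diagram, then it is not identifiable in $G^\circ$.*

## 4 C-DAGs for $\mathcal L_1$-Inferences

At the observational layer, the C-DAG shows exactly the separations between clusters that all compatible diagrams share.

**Theorem 1 (d-separation).** *For disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf C$, the d-separation $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ holds in $H$ if and only if it holds in every compatible diagram.*

## 5 C-DAGs for $\mathcal L_2$-Inferences

### Do-Calculus and Truncated Factorization

Pearl (1995) proved the following rules for every model of an ADMG $H$. The sets are disjoint, and the conditional probabilities are assumed to be defined.

1. $P(\mathbf y\mid do(\mathbf x),\mathbf z,\mathbf w)=P(\mathbf y\mid do(\mathbf x),\mathbf w)$ if $(\mathbf Y\perp\mathbf Z\mid\mathbf X,\mathbf W)$ in $H_{\overline{\mathbf X}}$.
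2. $P(\mathbf y\mid do(\mathbf x,\mathbf z),\mathbf w)=P(\mathbf y\mid do(\mathbf x),\mathbf z,\mathbf w)$ if that separation holds in $H_{\overline{\mathbf X}\underline{\mathbf Z}}$.
3. $P(\mathbf y\mid do(\mathbf x,\mathbf z),\mathbf w)=P(\mathbf y\mid do(\mathbf x),\mathbf w)$ if it holds in $H_{\overline{\mathbf X\cup\mathbf Z'}}$, where $\mathbf Z'=\mathbf Z\setminus An(\mathbf W)_{H_{\overline{\mathbf X}}}$.

**Theorem 2 (Do-calculus).** *If the condition of a rule holds in a C-DAG, its equality holds in every model of every compatible diagram. If the condition fails in the C-DAG, it fails in $G^\circ$.*

**Corollary 1 (Factorization).** *Let $\mathbf X\subseteq\mathbf C$, possibly empty. A distribution that has the form (1) for a compatible diagram also has that form for $H$.*

### ID-Algorithm

We use Tian's formulation. The input is an ADMG $H$ over $\mathbf C$, disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf C$, and a positive distribution $P(\mathbf c)$.

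1. Let $\mathbf D=An(\mathbf Y)_{H[\mathbf C\setminus\mathbf X]}$.
2. For each c-component $\mathbf S$ of $H[\mathbf D]$, start with $\mathbf T=\mathbf C$ and $q=P(\mathbf c)$. While $\mathbf T\neq\mathbf S$, make either of the following moves, provided that it shrinks $\mathbf T$. If neither does, **fail**.
   - **(a)** Let $\mathbf K=An(\mathbf S)_{H[\mathbf T]}$. Replace $q$ by $\sum_{\mathbf t\setminus\mathbf k}q$, and $\mathbf T$ by $\mathbf K$.
   - **(b)** Let $\mathbf K$ be the c-component of $H[\mathbf T]$ containing $\mathbf S$. List $\mathbf T$ in topological order as $C_1,\dots,C_m$, and put $q_i=\sum_{c_{i+1},\dots,c_m}q$. Replace $q$ by $\prod_{i:C_i\in\mathbf K}q_i/q_{i-1}$, and $\mathbf T$ by $\mathbf K$.

   Call the final function $q_{\mathbf S}$.
3. Return $\sum_{\mathbf d\setminus\mathbf y}\prod_{\mathbf S}q_{\mathbf S}$.

The next two lemmas concern $H$ alone, read as an ordinary diagram.

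**Lemma 3 (Success).** *If the algorithm returns a formula, it equals $P(\mathbf y\mid do(\mathbf x))$ in every model for $H$ with $P(\mathbf c)>0$.*

**Lemma 4 (Failure).** *If the algorithm fails, there are two SCMs for $H$ that have the same positive $P(\mathbf c)$ and disagree on $P(\mathbf y\mid do(\mathbf x))$.*

Together, the four lemmas give the main theorem.

**Theorem 3 (Soundness and completeness of ID; Anand et al. 2023, Theorem 6).** *Run the ID algorithm on a C-DAG $H$ with disjoint sets of clusters $\mathbf X,\mathbf Y$.*

1. *If it returns a formula, that formula equals $P(\mathbf y\mid do(\mathbf x))$ in every model with $P(\mathbf v)>0$ of every diagram compatible with $H$.*
2. *If it fails, the effect is not identifiable in some diagram compatible with $H$. The single diagram $G^\circ$ serves for all $\mathbf X$ and $\mathbf Y$.*

**Remark 1.** Lemmas 1 and 2 do not mention the algorithm. They therefore extend to C-DAGs any other procedure that is sound and complete for ordinary diagrams, including Shpitser and Pearl's formulation of ID.

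### An Example of Non-Identifiability

Let $H$ have the edges $X\to Y\leftarrow Z$ and $X\leftrightarrow Z\leftrightarrow Y$. The algorithm fails with $\mathbf S=\{Z,Y\}$ and $\mathbf T=\{X,Z,Y\}$.

Lemma 4 gives each vertex two bits $(A,B)$. Take independent bits, with $U_1,U_2$ fair and $E,E_X,E_Z,E_Y$ each equal to 1 with probability $1/4$. Modulo 2, the first bits are:

| | $A_X$ | $A_Z$ | $A_Y$ |
|---|---|---|---|
| $\mathcal M_{\mathbf S}$ | $U_1$ | $U_2$ | $U_2+E$ |
| $\mathcal M_{\mathbf T}$ | $U_1$ | $U_1+U_2$ | $U_2+E+A_X$ |

In both models, $A_X$ and $A_Z$ are independent fair bits and $A_Z+A_Y=E$. An intervention on $X$ makes this sum fair in $\mathcal M_{\mathbf T}$ only.

The second bits carry the sum to the outcome. Both models set $B_X=E_X$, $B_Z=E_Z+A_Z$, and $B_Y=E_Y+A_Y+B_Z$. Then $P(B_Y=0\mid do(x))$ is $9/16$ in $\mathcal M_{\mathbf S}$ and $1/2$ in $\mathcal M_{\mathbf T}$.

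## 6 C-DAGs for $\mathcal L_3$-Inferences

The regrouping in Lemma 1 is valid for each value of the latent variables, so it also preserves counterfactuals.

**Corollary 2 (Counterfactuals).** *Merging an SCM of a compatible diagram gives an SCM for $H$. The two agree on $P(\mathbf y_{\mathbf x},\dots,\mathbf z_{\mathbf w})$ for all sets of clusters $\mathbf Y,\mathbf X,\dots,\mathbf Z,\mathbf W$.*

## 7 Conclusions

Identification in a C-DAG is ordinary identification, for two reasons. Every compatible model is a model for the C-DAG, and the C-DAG is itself a compatible diagram once isolated vertices are added. The ordinary problem is then settled by a telescoping product when the algorithm succeeds, and by a parity calculation when it fails.

## A Appendix: Proofs

Section A.1 proves the main theorem and uses no outside result. Section A.2 proves the remaining statements.

### A.1 The Main Theorem

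**Proof of Lemma 1.** A parent of a member of $C$ lies in $C$ or in a parent cluster of $C$. Hence $k_C$ depends only on $c$, $pa_C$, and $\mathbf u_C$. Summing out the members of $C$ in reverse topological order of $G$ removes one factor at a time, so $\sum_c k_C=1$. By Definition 1, $\mathbf U_C$ meets $\mathbf U_{C'}$ exactly when $C\leftrightarrow C'$. Finally, for every $\mathbf u$,

$$\prod_{V\notin\mathbf X}k_V=\prod_{C\notin\mathbf X}k_C. \tag{2}$$

Taking expectations gives the claim. ∎

**Proof of Lemma 2.** Take two SCMs that witness non-identifiability in $H$. Run each on the representatives, and make all other variables independent fair coins. The resulting SCMs for $G^\circ$ have the same positive observational distribution. Under an intervention on $\mathbf X$, they disagree on the distribution of the representatives of $\mathbf Y$, and hence on that of $\mathbf Y$. ∎

**Proof of Lemma 3.** Put $Q[\mathbf T]=\mathbb E_{\mathbf U}\prod_{C\in\mathbf T}k_C$. Kernels are at most 1, so $Q[\mathbf T]\ge Q[\mathbf C]=P(\mathbf c)>0$. For $\mathbf K\subseteq\mathbf T$ there are two identities.

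- **(i)** If no directed edge leads from $\mathbf T\setminus\mathbf K$ into $\mathbf K$, then $\sum_{\mathbf t\setminus\mathbf k}Q[\mathbf T]=Q[\mathbf K]$. This follows by summing in reverse topological order.
- **(ii)** If no bidirected edge joins $\mathbf T\setminus\mathbf K$ to $\mathbf K$, then $Q[\mathbf T]=Q[\mathbf K]\,Q[\mathbf T\setminus\mathbf K]$. Indeed, the two products involve disjoint sets of independent latent variables.

We check that $q=Q[\mathbf T]$ throughout step 2. This holds at the start, and move (a) preserves it by (i). For move (b), let $\mathbf T_i=\{C_1,\dots,C_i\}$. By (i) and (ii),

$$q_i=Q[\mathbf T_i]=Q[\mathbf T_i\cap\mathbf K]\;Q[\mathbf T_i\setminus\mathbf K].$$

For $C_i\in\mathbf K$ this gives $q_i/q_{i-1}=Q[\mathbf T_i\cap\mathbf K]/Q[\mathbf T_{i-1}\cap\mathbf K]$. The product of these ratios telescopes to $Q[\mathbf K]$.

Thus $q_{\mathbf S}=Q[\mathbf S]$. Applying (1), (i), and (ii) in turn,

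$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf c\setminus(\mathbf x\cup\mathbf y)}Q[\mathbf C\setminus\mathbf X]=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]=\sum_{\mathbf d\setminus\mathbf y}\prod_{\mathbf S}q_{\mathbf S}.\qquad∎$$

**Proof of Lemma 4.** Suppose the algorithm fails at $\mathbf S\subsetneq\mathbf T$. Then $H[\mathbf S]$ and $H[\mathbf T]$ are each connected by bidirected edges, and every vertex of $\mathbf T$ has a directed path to $\mathbf S$ inside $\mathbf T$.

The set $\mathbf T$ meets $\mathbf X$. Otherwise those paths would put $\mathbf T$ inside $\mathbf D$, and $\mathbf S$ would not be a c-component of $H[\mathbf D]$.

Denote vertices by $i,j$. Choose a child $\sigma(j)\in\mathbf T$ of each $j\in\mathbf T\setminus\mathbf S$, and a child $\tau(j)\in\mathbf D$ of each $j\in\mathbf D\setminus\mathbf Y$. Bits are added modulo 2. A *biased* bit has the distribution $p(0)=3/4$, $p(1)=1/4$. We define an SCM $\mathcal M_{\mathbf K}$ for each $\mathbf K\in\{\mathbf S,\mathbf T\}$, using independent latent bits.

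*The noise.* Put a fair bit on each bidirected edge of $H[\mathbf K]$. For $i\in\mathbf K$, let $N_i$ be the sum of the bits on the edges at $i$, and at one vertex of $\mathbf S$ also add a private biased bit. For $i\notin\mathbf K$, let $N_i$ be a private fair bit.

Each edge bit occurs twice in $\sum_{\mathbf K}N_i$, so this sum is the biased bit. Flipping fair bits does not change their distribution. Doing so along a bidirected path flips any two chosen coordinates of $N$ in $\mathbf K$, and a coordinate outside $\mathbf K$ can be flipped alone. Hence vectors with the same parity on $\mathbf K$ are equally likely:

$$P(N=\nu)=2^{1-|\mathbf C|}\,p\Big(\sum_{i\in\mathbf K}\nu_i\Big). \tag{3}$$

*The equations.* Vertex $i$ has a further private biased bit $E_i$. Its value is the pair $(A_i,B_i)$, where

$$A_i=N_i+\sum_{j\in\mathbf K\setminus\mathbf S:\ \sigma(j)=i}A_j, \tag{4}$$

$$B_i=E_i+\mathbb 1[i\in\mathbf S]\,A_i+\sum_{j\in\mathbf D\setminus\mathbf Y:\ \tau(j)=i}B_j. \tag{5}$$

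The pair depends only on the parents of $i$, its private bits, and the bits on its bidirected edges. So this is an SCM for $H$, with unused edges corresponding to ignored arguments.

*The models agree observationally.* System (4) is triangular in a topological order, so $N\mapsto A$ is a bijection. Summing (4) over $\mathbf K$ cancels every $A_j$ with $j\in\mathbf K\setminus\mathbf S$ and leaves $\sum_{\mathbf S}A_i=\sum_{\mathbf K}N_i$. By (3),

$$P(A=a)=2^{1-|\mathbf C|}\,p\Big(\sum_{i\in\mathbf S}a_i\Big),$$

which is positive and does not depend on $\mathbf K$. Given $A=a$, system (5) is a bijection $E\mapsto B$ that does not involve $\mathbf K$. The vector $E$ is independent of $A$ and has full support. So $P(a,b)$ is positive and is the same in both models.

*The models disagree under intervention.* Set every pair in $\mathbf X$ to $(0,0)$. Since $\mathbf D$ avoids $\mathbf X$, we can still sum (5) over $\mathbf D$. Every $B_j$ with $j\in\mathbf D\setminus\mathbf Y$ cancels, leaving

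$$\sum_{i\in\mathbf Y}B_i=\sum_{i\in\mathbf S}A_i+\sum_{i\in\mathbf D}E_i. \tag{6}$$

The two sums on the right are independent.

- In $\mathcal M_{\mathbf S}$, we have $\sum_{\mathbf S}A_i=\sum_{\mathbf S}N_i$, a biased bit. So (6) is a sum of $|\mathbf D|+1$ independent biased bits, and $\mathbb E(-1)^{\sum_{\mathbf Y}B_i}=2^{-|\mathbf D|-1}$.
- In $\mathcal M_{\mathbf T}$, summing (3) over a coordinate in $\mathbf T\cap\mathbf X$ gives a constant. So $(N_i)_{i\notin\mathbf X}$ is uniform, and so is its bijective image $(A_i)_{i\notin\mathbf X}$ under (4). Hence $\sum_{\mathbf S}A_i$ is fair, and $\mathbb E(-1)^{\sum_{\mathbf Y}B_i}=0$.

The two interventional distributions of $\mathbf Y$ therefore differ. ∎

**Proof of Theorem 3.** If the algorithm succeeds, take any positive model of a compatible diagram. Lemma 1 gives a model for $H$ with the same observational distribution and the same effect, and Lemma 3 shows that the formula is correct there. If the algorithm fails, Lemmas 4 and 2 show that the effect is not identifiable in $G^\circ$. ∎

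### A.2 The Remaining Results

**Proof of Theorem 1.** We use the standard walk form of d-separation (Shachter 1998; Koster 2002). In an ADMG, $\mathbf X$ and $\mathbf Y$ are d-connected given $\mathbf Z$ if and only if an *open* walk joins them. A walk is open if each interior occurrence of a vertex is a collider exactly when that vertex lies in $\mathbf Z$.

Take an open walk in a compatible diagram, and contract each maximal run of vertices in one cluster. This gives a walk in $H$ from $\mathbf X$ to $\mathbf Y$. Consider an interior run.

- If its cluster is in $\mathbf Z$, all its vertices are colliders, so both boundary edges point into it.
- Otherwise it contains no collider. If the first boundary edge points into the run, each later edge, including the second boundary edge, must be directed forward. So the two boundary edges do not both point into it.

The contracted walk is therefore open. Conversely, an open walk in $H$ is an open walk on the representatives in $G^\circ$. ∎

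**Proof of Theorem 2.** For the first claim, apply Pearl's rule to the merged model of Lemma 1. For the second, each mutilated graph in the rules, formed from $G^\circ$, is the corresponding graph formed from $H$ together with isolated vertices. This includes Rule 3, because ancestry among representatives is the same as ancestry among clusters. A connecting path therefore carries over. ∎

**Proof of Corollaries 1 and 2.** Corollary 1 is the expectation of (2) for the given $\mathbf X$. For Corollary 2, a product of 0–1 kernels is 0–1 valued, so the merged model is an SCM. For fixed $\mathbf u$ and $\mathbf x$, each side of (2) is the indicator of the unique solution of the corresponding SCM under $do(\mathbf x)$. The two SCMs thus have the same potential responses $\mathbf Y_{\mathbf x}(\mathbf u)$ and the same distribution of $\mathbf U$. Their joint counterfactual distributions over clusters coincide. ∎
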